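# On the Information Cost of Generalization in Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Yi, Sun and Li (2023) measure the generalization of a generative model by the mutual information between one generated sample and the training set. This quantity can be infinite for an accurate model. We determine how small it can be made.

Suppose a class of distributions can be learned to squared Hellinger error $\varepsilon$ from $k$ samples, and $n>k$ samples are available. If $n-k\ge 32\varepsilon n$, a black-box construction gives a generator with error at most $1/2$ and information $O(\varepsilon k/(n-k))$. For $n\ge4k$ its error is at most $3\varepsilon$. We construct classes on which this information bound is optimal up to a constant. If $n-k\le\varepsilon n/16$, every accurate generator has infinite information somewhere on these classes.

Consequently, on every class, the best information-based bound on the risk lies between the minimax risk for $n$ samples and 16 times the minimax risk for $n/4$ samples. For diffusion models, the construction is an explicit sampler whose information bound depends on neither the dimension nor the noise schedule. No bound in terms of $\varepsilon,k,n$ exists for the information in the trained parameters.

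## 1 Introduction

A generator that returns a random training point has exactly the right distribution once we average over training sets, but it has learned nothing. To exclude such generators, Yi et al. (2023) split the excess risk into two terms. The optimization error compares the averaged output law with the target. The generalization error is controlled by the mutual information $I(z;S)$ between a generated sample $z$ and the training set $S$. For the empirically optimal diffusion model, they state a bound on $I(z;S)$ under stochastic sampling that does not decrease with the sample size, and they argue that $I(z;S)$ is infinite under deterministic sampling. Their experiments suggest that the two errors must be traded against each other.

This raises the question of whether both errors can be small whenever the distribution can be learned at all. There are reasons for doubt. On continuous data, a nearly perfect generator that copies a training point with probability $10^{-100}$ has infinite information, and averaging many such generators does not help. In supervised learning, some easy problems force accurate learners to reveal unboundedly much information (Bassily et al., 2018; Livni, 2023).

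We show that the answer is yes, and we find the price. Our generators train an arbitrary learner on several subsets of the data and keep the probability mass on which the resulting models agree. With disjoint subsets we use pairwise geometric means. When $n<2k$, any two subsets of size $k$ overlap. We then train on all subsets and, at each point, discard the largest $k/n$ fraction of the densities. This is the fraction of the models that one training point can influence, and we prove an entropy inequality showing that discarding exactly this fraction suffices.

We then prove a matching lower bound against all generators. Over classes learnable to error $\varepsilon$ from $k$ samples, the worst-case information cost of error $1/2$ is
$$
\begin{cases}
\infty, & n-k\le \varepsilon n/16,\\[2pt]
\Theta\!\left(\dfrac{\varepsilon k}{n-k}\right), & n-k\ge 32\,\varepsilon n .
\end{cases}
$$
The upper bound holds for all sample sizes, and the lower bound for all large $n$ at any fixed $\varepsilon$ and $k/n$. Thus accuracy and generalization can be incompatible, but a fraction of order $\varepsilon$ of spare samples always reconciles them. Finally, we show that this conclusion depends on measuring the information in the generated sample. It fails for the information in the parameters.

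## 2 Related Work

**Information and Generalization.** Xu and Raginsky (2017) bound generalization by the information between the parameters and the training set. This quantity is unbounded for proper consistent learners of thresholds (Bassily et al., 2018), and it must grow with the dimension in convex optimization (Livni, 2023). For diffusion models, Pai et al. (2026) study essentially the quantity of Yi et al. They compute it in a linear Gaussian model, and in trained networks they observe a memorizing regime followed by $1/n$ decay. Kadkhodaie et al. (2024) use the agreement of networks trained on disjoint data as evidence of generalization. These diffusion studies concern particular models, whereas we optimize over all generators for an arbitrary class.

**Aggregation and Private Sampling.** The closest construction is due to Vyas et al. (2023), and we take the geometric mean from their work. They normalize the minimum or the geometric mean of two models $A_1,A_2$ trained on disjoint halves, and bound its divergence from each. With the chain rule, their result bounds $I(z;S)$ by a multiple of $\mathbb E[-\log(1-H^2(A_1,A_2))]$. That bound needs $n\ge2k$ and does not decay with $n/k$. It is also infinite if the two models are mutually singular with any positive probability. Our upper bounds remove these three restrictions.

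Afzali et al. (2026) prove that every learnable class of distributions is learnable with approximate differential privacy. That guarantee does not by itself bound mutual information, since it permits copying with small probability. Raskhodnikova et al. (2021) and Bi et al. (2026) study the price of private or novel sampling on specific classes, with accuracy measured on the averaged output law. Our lower bounds hide a description of the distribution in rare sample points, a device used by Ben-David et al. (2023) and Bun et al. (2024).

## 3 Risk and Information of a Generator

Let $\mathcal X$ be a standard Borel space, and let $S$ consist of $n$ i.i.d. points from a law $P$ on $\mathcal X$. An *$n$-sample generator* is a Markov kernel $S\mapsto Q_S$ into $\mathcal X$, which includes any randomness in training. Let $z\sim Q_S$ and $\bar Q=\mathbb E Q_S$. Logarithms are natural. We write $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$ and recall that $H^2\le \mathrm{TV}\le\sqrt2H$ and $2H^2\le \mathrm{KL}$.

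**Definition 1.** The risk, information and optimization error of $Q$ at $P$ are
$$
\mathrm{Risk}(Q,P)=\mathbb E H^2(Q_S,P),\qquad
\mathrm{Info}(Q,P)=I(z;S)=\mathbb E\,\mathrm{KL}(Q_S\|\bar Q),\qquad
\mathrm{Opt}(Q,P)=H^2(\bar Q,P).
$$

On a compact space, the excess risk of Yi et al. over continuous tests with $|g(z,S)|\le1$ equals $2\,\mathbb E\,\mathrm{TV}(Q_S,P)$. Their decomposition and Pinsker's inequality give
$$
2\,\mathbb E\,\mathrm{TV}(Q_S,P)\le\sqrt{2I(z;S)}+2\,\mathrm{TV}(\bar Q,P).\tag{1}
$$
Their Proposition 1 gains a factor $n^{-1/2}$ in the first term by restricting to tests that average over training points. Our information bounds can be used there too. We keep the full class of tests because copying has error only $O(1/n)$ against the restricted class.

The triangle inequality for $H$ and the convexity of $H^2$ give the Hellinger form of the decomposition:
$$
\mathrm{Opt}\le\mathrm{Risk}\le\mathrm{Info}+2\,\mathrm{Opt}.\tag{2}
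$$

**Definition 2.** For a class $\mathcal P$ of laws, with infima over $n$-sample generators, let
$$
\mathcal H_n=\inf_Q\sup_{P\in\mathcal P}\mathrm{Risk},\qquad
\mathcal G_n=\inf_Q\sup_{P\in\mathcal P}\,(\mathrm{Info}+2\,\mathrm{Opt}),\qquad
\mathcal I_n=\inf_{Q:\ \sup_{\mathcal P}\mathrm{Risk}\le1/2}\ \sup_{P\in\mathcal P}\mathrm{Info}.
$$
The class is *$(k,\varepsilon)$-learnable* if some $k$-sample generator has risk at most $\varepsilon$ throughout $\mathcal P$.

Here $\mathcal H_n$ is the minimax risk, and $\mathcal G_n$ is the best guarantee that (2) can certify. The quantity $\mathcal I_n$ is the information cost of even crude accuracy.

## 4 Agreement Between Models Controls Information

Fix any $k$-sample generator $A$ and a default output $o\in\mathcal X$. Our constructions use no knowledge of $P$ or of the class.

### 4.1 Disjoint Subsets

Suppose $n\ge2Nk$ with $N\ge2$. Train $A$ on $2N$ disjoint blocks to obtain $A_1,\dots,A_N$ and $A_1',\dots,A_N'$. Define
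$$
G=\binom N2^{-1}\sum_{i<j}\sqrt{A_iA_j},\qquad V=1-G(\mathcal X),
$$
where $\sqrt{A_iA_j}$ is the measure whose density is the geometric mean of the two densities. Define $G',V'$ in the same way from the second group. The new generator is the probability measure
$$
Q_S=\tfrac12(1+V')\,G+\tfrac12(1+V)\,G'+VV'\,\delta_o.\tag{3}
$$
It tries the two groups in random order and returns $o$ only if both attempts fail.

**Theorem 1.** *For every $P$, let $\Delta=\mathbb EH^2(A_1,A_2)$. Then $\Delta\le\min\{1,2\,\mathrm{Risk}(A,P)\}$, and the generator (3) satisfies*
$$
\mathrm{Info}(Q,P)\le\frac{10\Delta}{N},\qquad
\mathrm{Risk}(Q,P)\le3\,\mathrm{Risk}(A,P),\qquad
\mathbb E\,\mathrm{TV}(Q_S,P)\le2\,\mathbb E\,\mathrm{TV}(A_1,P).
$$

The proof is in Appendix A.2. The generator $A$ may have infinite information, and its outputs need not share a dominating measure. Taking $N=2$ and using (2) gives the following.

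**Corollary 1.** *For every class and every $n\ge4$,*
$$
\mathcal H_n\le\mathcal G_n\le16\,\mathcal H_{\lfloor n/4\rfloor}.
$$

So the two errors of Yi et al. can tend to zero together exactly when the class is learnable. Their sum recovers every polynomial minimax rate up to a constant.

### 4.2 The Construction for Diffusion Models

Suppose model $i$ is a reverse chain with $x_T\sim\mathcal N(0,\mathbf I)$ and $x_{t-1}\mid x_t\sim\mathcal N(\mu_i(x_t,t),\sigma_t^2\mathbf I)$, where all $\sigma_t>0$ are fixed in advance (Ho et al., 2020). An *attempt* with a pair $(i,j)$ runs the chain with mean $(\mu_i+\mu_j)/2$, which amounts to averaging the two noise predictions. At step $t$ the attempt is abandoned with probability
$$
1-\exp\left(-\frac{\|\mu_i(x_t,t)-\mu_j(x_t,t)\|^2}{8\sigma_t^2}\right).
$$
The sampler chooses one of the two groups at random and makes an attempt with a random pair from it. If that attempt is abandoned, it makes one with a random pair from the other group. If both are abandoned, it returns $o$.

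**Proposition 1.** *This sampler uses at most $4T$ network evaluations. Let $\Delta$ be the probability that a single attempt is abandoned, averaged over training. Then $I(x_0;S)\le10\Delta/N$. The risk is at most three times the expected squared Hellinger distance between the path law of one model and that of the forward process started from $P$.*

The proof is in Appendix A.3. In particular $I(x_0;S)\le10/N$ for every architecture, dimension and schedule. For comparison, the bound stated by Yi et al. for the unmodified empirical optimum is at least of order $R^2/\beta_1^2$, where $R$ is the data radius and $\beta_1$ the first noise variance.

The sampler cannot create accuracy. If the networks disagree strongly, as memorizing networks do, nearly all attempts are abandoned. In that case the failure is visible to the user.

### 4.3 Overlapping Subsets

Now let $n>k$ be arbitrary. We may assume that $A$ is symmetric in its inputs, since shuffling them does not increase the risk. Train $A$ on all $\binom nk$ subsets of size $k$. At each point, discard the $\binom{n-1}{k-1}$ largest densities and average the remaining $\binom{n-1}{k}$. Call the resulting measure $G$, and let $Z=G(\mathcal X)$. For $\beta\in(0,1)$ define
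$$
Q_S=\begin{cases}(1-\beta)\,G/Z+\beta\,\delta_o,&Z\ge1/4,\\ \delta_o,&Z<1/4.\end{cases}\tag{4}
$$

**Theorem 2.** *For every $P$, let $\eta=\frac{n}{n-k}\,\mathrm{Risk}(A,P)$. The generator (4) satisfies*
$$
\mathrm{Risk}(Q,P)\le8\eta+\beta,\qquad \mathrm{Info}(Q,P)\le\bigl(128+8\log(1/\beta)\bigr)\,\eta .
$$

The proof is in Appendix A.4. Its main step concerns the fraction $U$ of the $k$-subsets on which an event of probability $\pi$ occurs. The entropy functional of $U$ can be of order $\pi\log(1/\pi)$ as $\pi\to0$, and this logarithm is the source of infinite information. We show that the entropy functional of $(U-k/n)_+$ is at most $5\pi$.

## 5 Spare Samples Are Necessary

The next theorem applies to all generators, including those designed for the given class.

**Theorem 3.** *There is a universal $c>0$ with the following property. Fix $\varepsilon\in(0,1/2]$ and a rational $\rho\in(0,1)$. For every sufficiently large $n$ such that $k=\rho n$ is an integer, there is a class on a compact space that is learnable from $k$ samples to expected total variation error $\varepsilon$, hence $(k,\varepsilon)$-learnable, and on which the following hold.*

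1. *$\mathcal I_n\ge c\,\varepsilon k/(n-k)$.*
2. *Every $n$-sample generator with finite information at each member of the class has worst-case risk at least $c\min\{1,\varepsilon n/(n-k)\}$.*
3. *If $n-k\le\varepsilon n/16$, that risk exceeds $3/4$. In particular $\mathcal I_n=\infty$.*

The proof is in Appendix B. The support of each distribution is a secret that is split into additive shares. Rare sample points carry the shares and are occasionally corrupted. A learner can trust a share that it has seen once. A generator with finite information cannot, because it would also reproduce the corruption. This yields parts 2 and 3. For part 1 we also vary the frequency of the shares, and show that moving from distrust to trust costs information wherever the transition is placed.

**Corollary 2.** *If $n-k\ge32\varepsilon n$, every $(k,\varepsilon)$-learnable class has $\mathcal I_n\le560\,\varepsilon k/(n-k)$.*

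For $n<4k$, this follows from Theorem 2 with $\beta=1/4$. For $n\ge4k$, Theorem 1 with $N=\lfloor n/(2k)\rfloor\ge n/(3k)$ gives information at most $60\varepsilon k/n$ and risk at most $3\varepsilon$. Corollary 2 and Theorem 3 together give the law stated in the introduction.

Theorem 3 also explains the form of the upper bounds. By part 2, the factor $n/(n-k)$ in the risk of Theorem 2 is necessary. By part 3, we can have $\mathcal H_n\le\varepsilon$ and $\mathcal G_n\ge3/4$, so some loss of sample size in Corollary 1 is necessary. By part 1 with $n=4k$, the right side of (1) can be at least of order $\sqrt\varepsilon$ for every generator while the minimax excess risk is at most $2\varepsilon$. This is why we state tightness in Hellinger distance.

## 6 Parameters Can Reveal More Than Samples

Now let a training algorithm map $S$ to a random parameter $\theta$ that determines a law $Q_\theta$. The classical quantity $I(\theta;S)$ is at least $I(z;S)$. It has no analogue of Corollary 2, however many spare samples are available.

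**Theorem 4.** *For every $\varepsilon\in(0,1/2]$ there are $k$ and a $(k,\varepsilon)$-learnable class $\mathcal P$ on a countable space with the following property. For every $n$, every training algorithm with $\sup_{\mathcal P}\mathbb EH^2(Q_\theta,P)\le1/2$ has $\sup_{\mathcal P}I(\theta;S)=\infty$.*

On the same class, Theorem 1 gives risk at most $3\varepsilon$ with $I(z;S)\le60\varepsilon k/n$ for $n\ge4k$. The example is in the spirit of the privacy separation of Bun et al. (2024), and its proof adds up information over coordinates as in Livni (2023).

Such an example cannot be learnable to arbitrary accuracy. This follows from the next result, an information counterpart of the theorem of Afzali et al. (2026), who also pass through synthetic samples.

**Proposition 2.** *If $\mathcal H_n\to0$, there are training algorithms for which $\sup_{\mathcal P}\mathbb EH^2(Q_\theta,P)\to0$ and $\sup_{\mathcal P}I(\theta;S)\to0$.*

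Both results are proved in Appendix C.

## 7 Conclusion

The criterion of Yi et al. can be met on every learnable class. Its worst-case cost is of order $\varepsilon k/(n-k)$ above a threshold of order $\varepsilon n$ spare samples, and infinite below it. We have not determined the constant in the threshold, or when the logarithm in Theorem 2 is needed. The results are statistical: the lower-bound classes are artificial, the generator (4) trains $\binom nk$ models, and we have not tested the diffusion sampler.

## Appendix A. Proofs in Section 4

### A.1 Tools

For a bounded random variable $X\ge0$, let $\operatorname{Ent}X=\mathbb E[X\log X]-\mathbb EX\log\mathbb EX$. Let $d(x\|b)=x\log(x/b)-x+b\ge0$. We use the following standard facts.

- **(E1)** $\operatorname{Ent}X=\sup\{\mathbb E[XY]:\mathbb Ee^Y\le1\}$. Hence $\operatorname{Ent}$ is positively homogeneous, and subadditive over sums and integrals.
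- **(E2)** For $b>0$, $\operatorname{Ent}X\le\mathbb E\,d(X\|b)\le\mathbb E(X-b)^2/b$. The first inequality is an equality at $b=\mathbb EX$.
- **(E3)** $\operatorname{Ent}X\le\mathbb EX\cdot\log\bigl(\mathbb EX^2/(\mathbb EX)^2\bigr)$, by Jensen's inequality.
- **(E4)** For independent $X,Y$, $\operatorname{Ent}(XY)=\mathbb EX\operatorname{Ent}Y+\mathbb EY\operatorname{Ent}X$.

Mutual information is a supremum over finite measurable partitions $\Pi$ of the output space:
$$
I(z;S)=\sup_\Pi\sum_{B\in\Pi}\operatorname{Ent}Q_S(B).\tag{5}
$$

We also use two published inequalities. Write $S_\tau$ for the subsample indexed by $\tau\subset[n]$.

- **Hoeffding (1948).** If $f$ is symmetric and $U$ is the average of $f(S_\tau)$ over all $k$-subsets, then $\operatorname{Var}U\le(k/n)\operatorname{Var}f$.
- **Finner (1992).** If every index belongs to exactly $D$ sets of a family, and $f_\tau\ge0$, then $\mathbb E\prod_\tau f_\tau(S_\tau)\le\prod_\tau(\mathbb Ef_\tau^D)^{1/D}$.

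The first lemma reduces our estimates to finite partitions.

**Lemma 1.** *Let $\Phi:[0,\infty)^m\to[0,\infty)$ be continuous and positively homogeneous of degree one. Let $A_1,\dots,A_m$ be random probability measures on a standard Borel space. Define $G$ by applying $\Phi$ to their densities with respect to any measure that dominates them. Suppose that*
$$
\sum_{C\in\Pi}\operatorname{Ent}\Phi(A_1(C),\dots,A_m(C))\le K
$$
*for every finite partition $\Pi$. Then $\sum_{B\in\Pi}\operatorname{Ent}G(B)\le K$ for every finite partition $\Pi$.*

*Proof.* By homogeneity, $G$ does not depend on the dominating measure, so take $\mu=\sum_iA_i$. Choose successively finer finite partitions $\Pi_t$ that refine $\Pi$ and generate the Borel sets. For $B\in\Pi$ put
$$
G_t(B)=\sum_{C\in\Pi_t,\ C\subset B}\Phi(A_1(C),\dots,A_m(C)).
$$
For each realization, the cell ratios $A_i(C)/\mu(C)$ form a bounded martingale that converges $\mu$-a.e. to $dA_i/d\mu$. Hence $G_t(B)\to G(B)$, with a deterministic bound. In particular $G(B)$ is measurable and $\operatorname{Ent}G_t(B)\to\operatorname{Ent}G(B)$. By (E1), $\sum_B\operatorname{Ent}G_t(B)\le K$ for every $t$. ∎

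### A.2 Proof of Theorem 1

Put $h=\mathrm{Risk}(A,P)$.

**Information.** Fix a cell $C$ of a finite partition. The variables $Y_i=\sqrt{A_i(C)}$ are i.i.d., with mean $\mu$ and variance $v=v(C)$. Let $g=\binom N2^{-1}\sum_{i<j}Y_iY_j$. Expanding in the centered variables $Y_i-\mu$ gives $\mathbb Eg=\mu^2$ and
$$
\mathbb Eg^2=\mu^4+\frac{4\mu^2v}{N}+\frac{2v^2}{N(N-1)}\le\Bigl(\mu^2+\frac{2v}N\Bigr)^2 .
$$
If $\mu=0$, then $g=0$. Otherwise (E3) gives
$$
\operatorname{Ent}g\le2\mu^2\log\Bigl(1+\frac{2v}{N\mu^2}\Bigr)\le\frac{4v}N .
$$

The sum $\sum_Cv(C)=1-\mathbb E\sum_C\sqrt{A_1(C)A_2(C)}$ is at most $\Delta$, and it tends to $\Delta$ along a generating sequence of partitions. It is also at most $\sum_C\mathbb E(\sqrt{A_1(C)}-\sqrt{P(C)})^2\le2h$. Thus $\Delta\le2h$, and Lemma 1 gives $\sum_B\operatorname{Ent}G(B)\le4\Delta/N$.

The variable $V$ is the average of $H^2(A_i,A_j)\in[0,1]$ over pairs. So $\mathbb EV=\Delta$, and Hoeffding's inequality gives $\operatorname{Var}V\le2\Delta(1-\Delta)/N$. The two groups are independent, so (E4) and (E2) give
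$$
\sum_B\operatorname{Ent}\bigl((1+V')G(B)\bigr)\le(1+\Delta)\frac{4\Delta}N+\operatorname{Var}V,\qquad
\operatorname{Ent}(VV')=2\Delta\operatorname{Ent}V\le2\operatorname{Var}V .
$$
By (3), (5) and (E1),
$$
I(z;S)\le\frac\Delta N\bigl(4(1+\Delta)+6(1-\Delta)\bigr)\le\frac{10\Delta}N .
$$

**Accuracy.** Let $q_i$ be a jointly measurable density of the part of $A_i$ that is absolutely continuous with respect to $P$. Since $Q_S\ge(G+G')/2$, the corresponding density of $Q_S$ is at least an average of terms $\sqrt{q_iq_j}$ with independent factors. Put $a=q_1^{1/4}$. Concavity of the square root gives
$$
1-\mathrm{Risk}(Q,P)\ge\int(\mathbb Ea)^2\,dP .
$$
Now
$$
(\mathbb Ea)^2\ge\mathbb Ea^2-\mathbb E(a-1)^2\ge\mathbb Ea^2-\mathbb E(a^2-1)^2 .
$$
The first term on the right integrates to $1-h$, and the second to at most $2h$. Hence the risk is at most $3h$.

Finally, $\mathrm{TV}(A_i,P)=\int(1-q_i)_+\,dP$. The total variation bound follows from convexity and $(1-\sqrt{q_iq_j})_+\le(1-q_i)_++(1-q_j)_+$. ∎

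### A.3 Proof of Proposition 1

The preceding proof uses only that the $2N$ measures are i.i.d. It bounds the information between the output and these measures, and it allows the target to be any fixed law on their space. We apply it to the path laws of the trained networks. The target is the forward path law, and the default is any path ending at $o$.

Completing the square gives
$$
\sqrt{\mathcal N(x;\mu_i,\sigma^2\mathbf I)\,\mathcal N(x;\mu_j,\sigma^2\mathbf I)}
=e^{-\|\mu_i-\mu_j\|^2/(8\sigma^2)}\ \mathcal N\Bigl(x;\frac{\mu_i+\mu_j}2,\sigma^2\mathbf I\Bigr).
$$
Multiplying over $t$ shows that $\sqrt{A_iA_j}$ is the sub-probability law of a completed attempt. So an attempt is abandoned with probability $H^2(A_i,A_j)$, and the sampler has path law (3). Passing from the path to $x_0$ increases neither the information nor the Hellinger distance. ∎

### A.4 Proof of Theorem 2

Put $\rho=k/n$ and $\gamma=1-\rho$.

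**Lemma 2.** *Let $E\subset\mathcal X^k$ be a symmetric event of probability $\pi$. Let $U$ be the fraction of $k$-subsets $\tau$ with $S_\tau\in E$. Then $\operatorname{Ent}(U-\rho)_+\le5\pi$.*

*Proof.* Let $Y=(U-\rho)_+$. We may assume $\pi>0$. If $\pi>\rho/e$, then (E2) and Hoeffding's inequality give
$$
\operatorname{Ent}Y\le\frac{\mathbb EU^2+\pi^2}{\pi}\le\rho+2\pi\le5\pi .
$$

Otherwise $\lambda=\log(\rho/\pi)\ge1$. We bound an exponential moment, as for the read-$k$ families of Gavinsky et al. (2015). Apply Finner's inequality with $D=\rho\binom nk$ and $f_\tau=\exp(\lambda\mathbf 1_E/D)$:
$$
\mathbb Ee^{\lambda U/\rho}\le\bigl(1+\pi(e^\lambda-1)\bigr)^{1/\rho}\le(1+\rho)^{1/\rho}\le e .
$$
So $y=U/\rho-1$ satisfies $\mathbb Ee^{\lambda y-1}\le\pi/\rho$.

If $y\le0$, then $d(Y\|\pi)=\pi$. If $y>0$, then
$$
d(Y\|\pi)=\pi+\rho\bigl(\lambda y+y(\log y-1)\bigr)\le\pi+2\rho\,e^{\lambda y-1}.
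$$
Here we used $\lambda y\le e^{\lambda y-1}$. The term $y(\log y-1)$ is nonpositive for $y\le e$, and otherwise it is at most $(y-1)^2\le e^{y-1}\le e^{\lambda y-1}$. Taking expectations and using (E2) gives $\operatorname{Ent}Y\le3\pi$. ∎

Let $\Phi(q)$ be the average of the smallest $\gamma\binom nk$ entries of a nonnegative array $q=(q_\tau)$. If $U_t$ is the fraction of entries exceeding $t$, then
$$
\Phi(q)=\frac1\gamma\int_0^\infty(U_t-\rho)_+\,dt .\tag{6}
$$
For every convex $\Psi\ge0$, Jensen's inequality gives
$$
\Psi(\Phi(q))\le\frac1\gamma\binom nk^{-1}\sum_\tau\Psi(q_\tau).\tag{7}
$$

**Lemma 3.** *Let $q_\tau=f(S_\tau)$, where $f\ge0$ is bounded and symmetric. For every $p\ge0$,*
$$
\operatorname{Ent}\Phi(q)\le\frac{16}\gamma\,\mathbb E(\sqrt f-\sqrt p)^2 .
$$

*Proof.* Split the integral (6) at $4p$. The lower part is $\Phi(\min\{q,4p\})$, which vanishes if $p=0$. For $p>0$, (E2) and (7) bound its entropy by
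$$
\frac{\mathbb E(\min\{f,4p\}-p)^2}{\gamma p}\le\frac9\gamma\,\mathbb E(\sqrt f-\sqrt p)^2 .
$$
By (E1) and Lemma 2, the entropy of the upper part is at most
$$
\frac5\gamma\int_{4p}^\infty\mathbb P(f>t)\,dt=\frac5\gamma\,\mathbb E(f-4p)_+\le\frac{20}{3\gamma}\,\mathbb E(\sqrt f-\sqrt p)^2 .
$$
The last step uses $4(x-1)^2-3(x^2-4)=(x-4)^2\ge0$. Add the two bounds using (E1). ∎

*Proof of Theorem 2.* Apply Lemma 3 to each cell $C$, with $f(S_\tau)=A_{S_\tau}(C)$ and $p=P(C)$. Then Lemma 1 gives, for every finite partition $\Pi$,
$$
\sum_{B\in\Pi}\operatorname{Ent}G(B)\le32\eta .\tag{8}
$$

Let $\mathcal D=\int(\sqrt{dG}-\sqrt{dP})^2$. Applying (7) pointwise with $\Psi(x)=(\sqrt x-\sqrt p)^2$ gives $\mathbb E\mathcal D\le2\eta$. By Cauchy–Schwarz, $\mathcal D\ge(1-\sqrt Z)^2$. So $\mathcal D>1/4$ whenever $Z<1/4$, and $\mathbb P(Z<1/4)\le8\eta$.

When $Z>0$, put $b=1-H^2(G/Z,P)$. Then
$$
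\mathcal D=1+Z-2b\sqrt Z\ge1-b^2\ge H^2(G/Z,P).
$$
In both cases of (4) we get $H^2(Q_S,P)\le4\mathcal D+\beta$, which proves the risk bound.

For the information, restrict all measures to $\Pi$. We may assume $\mathbb EZ>0$. Put $r=\mathbb EG/\mathbb EZ$ and $r_\beta=(1-\beta)r+\beta\delta_o$. The information on $\Pi$ is at most $\mathbb E\,\mathrm{KL}(Q_S\|r_\beta)$. When $Z<1/4$, this divergence is at most $\log(1/\beta)$. When $Z\ge1/4$, convexity bounds it by
$$
\mathrm{KL}(G/Z\,\|\,r)=\frac1Z\Bigl(\sum_Bd\bigl(G(B)\|\mathbb EG(B)\bigr)-d(Z\|\mathbb EZ)\Bigr)\le4\sum_Bd\bigl(G(B)\|\mathbb EG(B)\bigr).
$$
Take expectations and apply (E2), (8) and (5). ∎

## Appendix B. Proofs in Section 5

We prove Theorem 3. Put $\gamma=1-\rho$ and, for $t=0,1,2,\dots$,
$$
\lambda_t=(\gamma^{-1/2}+t)^2,\qquad \ell_t=e^{-\rho\lambda_t}.
$$
Then
$$
\ell_0=e^{1-1/\gamma}\le\gamma,\qquad\lambda_0e^{-\lambda_0}=\frac{\ell_0}{e\gamma},\qquad\ell_t\le\ell_0e^{-\rho t^2}.\tag{9}
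$$
Integers $J,M\ge1$ and $R\ge0$ will be chosen as functions of $\varepsilon$ and $\rho$. All $o(1)$ terms refer to $n\to\infty$ and are uniform over generators and class members.

### B.1 The Class

Let $\mathbb T=\mathbb R/\mathbb Z$ and $L=n^2$. There are $J$ *slots*. Slot $j$ has a level $r_j\in\{0,\dots,R\}$, shares $a_{j1},\dots,a_{jM}\in\mathbb T^L$, and a secret $s_j=\sum_ma_{jm}$. The sample space is the compact disjoint union
$$
\mathcal X=([J]\times[M]\times\mathbb T^L)\ \sqcup\ ([J]\times[L]\times\mathbb T).
$$
A draw from $P_{a,r}$ is one of two kinds.

- For each $(j,m)$, with probability $\lambda_{r_j}/n$ it is a *hint* $(j,m,a_{jm}+\xi)$. The noise $\xi$ is zero with probability $1-1/n$. Otherwise the hint is *corrupted*: one uniformly chosen coordinate of $\xi$ is uniform on $\mathbb T$, and the others are zero.
- With the remaining probability $1-w$ it is a *regular point* $(j,l,s_{jl})$, with $(j,l)$ uniform.

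Here $w=O(1/n)$, and a training set contains a corrupted hint with probability at most $w$. Call $r$ *admissible* if
$$
\frac MJ\sum_j\ell_{r_j}\le\frac\varepsilon2 .
$$
The class consists of all $P_{a,r}$ with $a$ arbitrary and $r$ admissible.

Given $k$ samples, estimate $s_j$ by summing the first hint for each share, or by zero if a share is missing. Output the uniform law on the points $(j,l,\hat s_{jl})$. Slot $j$ has a missing share with probability at most $M(1-\lambda_{r_j}/n)^k\le M\ell_{r_j}$. The expected total variation error is therefore at most $\varepsilon/2+2w\le\varepsilon$ for large $n$.

### B.2 A Share Seen Once Cannot Be Used

From now on, let $Q$ be an $n$-sample generator with finite information at every member of the class. It suffices to consider such generators for all three claims.

Let $B_j=\{(j,l,s_{jl}):l\in[L]\}$. Let $E_j$ be the event that no hint in $S$ is corrupted and some share of slot $j$ occurs exactly once.

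**Lemma 4.** *For Haar-almost every $a$, every admissible $r$ and every $j$, we have $Q_S(B_j\setminus S)=0$ almost surely on $E_j$ under $P_{a,r}$.*

*Proof.* The *pattern* of a training set lists the kind and the two indices of each of its points. Fix $j,m,l$ and a pattern in which the hint label $(j,m)$ occurs exactly once and the regular label $(j,l)$ does not occur. Let $S(a)$ be the uncorrupted training set with this pattern, and put
$$
\psi(a)=Q_{S(a)}\bigl(\{(j,l,s_{jl}(a))\}\bigr).
$$

For $u\in\mathbb T$, let $a^u$ be obtained by adding $u$ to coordinate $l$ of $a_{jm}$. Then $S(a^u)$ differs from $S(a)$ only in coordinate $l$ of the single hint $(j,m)$. Under $P_{a,r}$, consider the event that this pattern occurs and only that coordinate of that hint is corrupted. This event has positive probability. Given it, $S=S(a^u)$ with $u$ uniform, and $Q_S$ puts mass $\psi(a^u)$ on the point $(j,l,s_{jl}(a)+u)$.

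Finite information implies $Q_S\ll\bar Q$ almost surely, and $\bar Q$ has only countably many atoms. Hence, for every $a$, we have $\psi(a^u)=0$ for almost every $u$. Integrating over $a$ and using translation invariance gives $\int\psi(a)\,da=0$. There are finitely many patterns and indices, so the lemma follows. ∎

Fix such an $a$. For admissible $r$, with moments taken under $P_{a,r}$, define
$$
F_j=\sum_{x\in B_j}\sqrt{Q_S(\{x\})/L}\in[0,1],\qquad\mu_j(r)=\mathbb EF_j,\qquad\sigma_j(r)^2=\operatorname{Var}F_j .
$$
We record three consequences of Cauchy–Schwarz. First,
$$
\sum_j\sigma_j(r)^2\le\sum_j\sum_{x\in B_j}\mathbb E\Bigl(\sqrt{Q_S(\{x\})}-\sqrt{\bar Q(\{x\})}\Bigr)^2\le2\,\mathbb EH^2(Q_S,\bar Q)\le\mathrm{Info}(Q,P_{a,r}).\tag{10}
$$
Second, $1-H^2(Q_S,P_{a,r})\le\sqrt w+J^{-1/2}\sum_jF_j$. So risk at most $1/2$ implies
$$
\sum_j\mu_j(r)^2\ge\tfrac14-o(1).\tag{11}
$$
Third, Lemma 4 gives $F_j\le\sqrt{n/L}=n^{-1/2}$ on $E_j$.

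If $r_j=0$, the counts of the shares of slot $j$ converge to independent Poisson variables of mean $\lambda_0$. By (9),
$$
\mathbb P(E_j)\to b:=1-\Bigl(1-\frac{\ell_0}{e\gamma}\Bigr)^M .
$$
Since $\sigma_j^2\ge\mathbb P(E_j)(\mu_j-n^{-1/2})_+^2$, we obtain
$$
\mu_j(r)\le b^{-1/2}\sigma_j(r)+o(1)\qquad\text{whenever }r_j=0.\tag{12}
$$

### B.3 The Case $\ell_0\le\varepsilon/16$

Take $J=1$, $R=0$ and $M=\lfloor\varepsilon/(2\ell_0)\rfloor\ge\varepsilon/(4\ell_0)$. The only level vector is admissible, and
$$
b\ge1-\exp\Bigl(-\frac{\varepsilon}{4e\gamma}\Bigr).
$$
On $E_1$ we have $H^2(Q_S,P_{a,r})\ge1-o(1)$. So the risk is at least $b-o(1)$, which proves part 2 in this case.

If $\gamma\le\varepsilon/16$, then (9) places us in this case, and $b\ge1-e^{-4/e}>3/4$. This proves part 3, and also part 1 for such $\gamma$.

If $\gamma>\varepsilon/16$, then $b$ is at least a universal constant times $\varepsilon/\gamma$. When the risk is at most $1/2$, (10)–(12) give information at least $b/4-o(1)$. Since $\varepsilon/\gamma\ge\varepsilon k/(n-k)$, part 1 follows in this case.

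### B.4 The Case $\ell_0>\varepsilon/16$

Take $M=1$ and $J=\lceil4/\varepsilon\rceil$, and let $R\ge1$ be the first index with $\ell_R\le\varepsilon/16$. Now $b=\ell_0/(e\gamma)$.

**Part 2.** Put $J_0=\min\{J,\lfloor\varepsilon J/(4\ell_0)\rfloor\}$ slots at level $0$ and the others at level $R$. This is admissible, and $J_0/J\ge\varepsilon/(16\ell_0)$. By Lemma 4, $Q_S$ vanishes on a set whose expected $P_{a,r}$-mass is at least
$$
\frac{bJ_0}J-o(1)\ge\frac{\varepsilon}{16e\gamma}-o(1).
$$
Vanishing on a set of target mass $x$ forces $H^2\ge1-\sqrt{1-x}\ge x/2$. This proves part 2.

**Part 1.** Suppose that the risk is at most $1/2$ and the information is at most $\iota$ throughout the class.

*Step 1: neighboring levels.* Let admissible $r,r'$ differ by one level in slot $j$ only. The two laws are mixtures of the same mutually singular components, so $H^2(P_{a,r},P_{a,r'})=1/(2n)+O(n^{-2})$. The Hellinger affinity of their $n$-fold products therefore tends to $e^{-1/2}$.

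By Le Cam's inequality $\int\min(p,q)\ge\frac12(\int\sqrt{pq})^2$, the minimum of the two product measures has mass at least $1/6$ for large $n$. The triangle inequality in $L^2$ of this minimum gives
$$
|\mu_j(r)-\mu_j(r')|\le\sqrt6\,\bigl(\sigma_j(r)+\sigma_j(r')\bigr).\tag{13}
$$

*Step 2: a prior on levels.* By (9), $\Sigma:=\sum_{t\ge0}\sqrt{\ell_t}\le3\sqrt{\ell_0/\rho}$. Define
$$
\nu_t=\frac{\varepsilon}{32\,\Sigma\sqrt{\ell_t}}\quad(t<R),\qquad\nu_R=1-\sum_{t<R}\nu_t .
$$
For $t<R$ we have $\varepsilon<16\ell_t$, so $\nu_t\le\sqrt{\ell_t}/(2\Sigma)$ and hence $\nu_R\ge1/2$. Using (9) and $\Sigma^2\ge\ell_0>\varepsilon/16$, we get
$$
\sum_{t\le R}\nu_t\ell_t\le\frac\varepsilon8,\qquad
\sum_{t\le R}\frac1{\nu_t}\le\frac{32\Sigma^2}\varepsilon+2\le\frac{576\gamma}{\varepsilon\rho},\qquad
\frac1{b\nu_0}\le\frac{96e\gamma}{\varepsilon\sqrt\rho}.\tag{14}
$$
Therefore
$$
W:=\frac2{b\nu_0}+50\sum_{t\le R}\frac1{\nu_t}\le\frac{30000\,\gamma}{\varepsilon\rho}.
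$$

*Step 3: summing over levels and slots.* Let
$$
\Gamma_j=\Bigl\{r:\ \frac1J\sum_{i\ne j}\ell_{r_i}\le\frac\varepsilon4\Bigr\}.
$$
Membership in $\Gamma_j$ does not depend on $r_j$, and every $r\in\Gamma_j$ is admissible. Write $r^{j,t}$ for $r$ with $r_j$ replaced by $t$. For $r\in\Gamma_j$, start from (12) at level $0$ and apply (13) repeatedly:
$$
\mu_j(r)\le b^{-1/2}\sigma_j(r^{j,0})+5\sum_{t=0}^R\sigma_j(r^{j,t})+o(1).
$$
By Cauchy–Schwarz,
$$
\mu_j(r)^2\le W\sum_{t=0}^R\nu_t\,\sigma_j(r^{j,t})^2+o(1).\tag{15}
$$

Now draw $r_1,\dots,r_J$ independently from $\nu$. By (14) and Markov's inequality, $r\in\bigcap_j\Gamma_j$ with probability at least $1/2$. Applying (11), then (15), then (10), we obtain
$$
\frac18-o(1)\le\mathbb E_r\sum_j\mathbf 1_{\Gamma_j}(r)\,\mu_j(r)^2\le W\,\mathbb E_r\sum_j\mathbf 1_{\Gamma_j}(r)\,\sigma_j(r)^2+o(1)\le W\iota+o(1).
$$
For large $n$ this gives $\iota\ge1/(9W)\ge c\,\varepsilon\rho/\gamma=c\,\varepsilon k/(n-k)$. ∎

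## Appendix C. Proofs in Section 6

### C.1 Proof of Theorem 4

**The class.** Let $\alpha=\varepsilon/50\le1/100$ and $K=\lceil1250/\alpha\rceil$. For $J\ge1$, $s\in[K]^J$ and $F\subset[J]$, define $P_{s,F}$ as follows. With probability $1-\alpha$, draw a regular point $(j,s_j)$ with $j$ uniform. With probability $\alpha$, draw a hint $y\in[K]^J$ that equals $s$ outside $F$ and has independent uniform coordinates on $F$.

Use disjoint sample spaces for different $J$. The class consists of all these laws with $|F|\le2\alpha J$. The generator that outputs the uniform law on the graph of the first hint has expected total variation error at most $3\alpha+(1-\alpha)^k$. This is at most $\varepsilon$ for some $k$ depending only on $\varepsilon$.

Fix $n$. Suppose an algorithm has error at most $1/2$ and $I(\theta;S)\le\iota<\infty$ throughout the class. Let $J\to\infty$. Draw $s$ uniformly, and put each $j$ in $F$ independently with probability $\alpha$. The resulting law belongs to the class with probability $1-o(1)$.

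Let $\omega$ record which training points are hints, together with the indices of the regular points. Its law does not depend on $(s,F)$. Write $j\notin\omega$ if $j$ is not one of these indices.

**Accuracy identifies many coordinates.** Let $\Lambda_j=\{v:Q_\theta(j,v)\ge1/(25J)\}$, so that $\sum_j|\Lambda_j|\le25J$. Let $\phi$ be the fraction of $j$ with $s_j\in\Lambda_j$. By Cauchy–Schwarz,
$$
1-H^2(Q_\theta,P_{s,F})\le\sqrt\alpha+\tfrac15+\sqrt\phi .
$$
So $\mathbb E\phi\ge1/25$ for each member of the class. Hence
$$
\frac1J\sum_j\mathbb P(s_j\in\Lambda_j,\ j\notin F,\ j\notin\omega)\ge\frac3{100}-o(1).\tag{16}
$$

**Bounded information prevents this.** Fix $s,F,\omega$. Let $Y_j$ be the vector of $j$th coordinates of all hints, and let $I_j$ be the mutual information between $\theta$ and $Y_j$ under this conditioning. The $Y_j$ are independent, so $\mathbb E_\omega\sum_jI_j\le\iota$ for each member of the class.

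Suppose $j\in F$ and $j\notin\omega$. The event that every entry of $Y_j$ equals $s_j$ has probability at least $K^{-n}$. Conditioning on it gives exactly the law of $S$ under $(s,F\setminus\{j\},\omega)$. By Pinsker's inequality, removing $j$ from $F$ changes the law of $\theta$ by at most $\min\{1,\sqrt{K^nI_j/2}\}$ in total variation. Averaged over $j,s,F,\omega$, this bound is at most $\sqrt{K^n\iota/(2J)}+o(1)=o(1)$.

The prior weight of $F\setminus\{j\}$ is at most $1/\alpha$ times that of $F$. The left side of (16) is therefore at most
$$
\frac1{\alpha J}\sum_j\mathbb P(s_j\in\Lambda_j,\ j\in F,\ j\notin\omega)+o(1).
$$
Given $j\in F$ and $j\notin\omega$, the value $s_j$ is uniform and independent of $\theta$. So the last display is at most $25/(\alpha K)+o(1)\le2/100+o(1)$. This contradicts (16). ∎

### C.2 Proof of Proposition 2

Choose $m$-sample generators $A^{(m)}$ with worst-case risk at most $h_m$, where $0<h_m\le1$ and $h_m\to0$. Let $k=\lfloor n/4\rfloor$, and let $Q$ be the generator (3) built from $A^{(k)}$ with $N=2$.

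Put $m=\lfloor h_k^{-1/2}\rfloor$. Let $\theta$ consist of $m$ independent draws from $Q_S$, and let the trained model be $A^{(m)}_\theta$. By Theorem 1,
$$
I(\theta;S)\le\mathbb E\,\mathrm{KL}\bigl(Q_S^{\otimes m}\,\|\,\bar Q^{\otimes m}\bigr)=m\,I(z;S)\le10\sqrt{h_k}.
$$
Since $H^2(Q_S^{\otimes m},P^{\otimes m})\le mH^2(Q_S,P)$, we also have
$$
\mathbb EH^2\bigl(A^{(m)}_\theta,P\bigr)\le h_m+\mathbb E\,\mathrm{TV}\bigl(Q_S^{\otimes m},P^{\otimes m}\bigr)\le h_m+\sqrt{6mh_k}.
$$
Both bounds tend to zero uniformly over the class. ∎
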